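# On transformations of irreducible copulas: Classification of invariance groups and application to non-parametric estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the transformation $C\mapsto T\circ C(T^{-1},\dots,T^{-1})$ of a $d$-dimensional copula that is irreducible, meaning that $C(t,\dots,t)<t$ on $(0,1)$. No smoothness or Archimedean structure is assumed. We prove that the group of transformations leaving $C$ invariant is trivial, infinite cyclic, or isomorphic to $\mathbb R$. It is non-trivial exactly when $C$ is a transform of a max-semistable copula, and it is $\mathbb R$ exactly when $C$ is a transform of an extreme-value copula. For $d=2$ we determine all admissible transformations. When $C$ has a non-comonotone extreme-value attractor, an admissible transform has an attractor if and only if $1-T(1-\cdot)$ is regularly varying. When the initial copula is known and also positive on $(0,1]^d$, we estimate $T$ from ranks, up to equivalence, at rate $n^{-1/2}$ on compact subsets of $(0,1)$.

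**Keywords:** Transformations of copulas, invariance group, Kendall distribution, max-semistability, non-parametric estimation.

## 1 Introduction

### 1.1 Basic notions and preliminaries

Let $C$ be a copula of dimension $d\ge2$, with diagonal section $\delta_C(t)=C(t,\dots,t)$. A *transformation* is an increasing homeomorphism $T$ of $[0,1]$. Functions of one variable act on vectors coordinatewise, and $\|\cdot\|$ is the supremum norm. Put

$$C_T(\mathbf u)=T\big(C(T^{-1}\mathbf u)\big),\qquad \mathbf u\in[0,1]^d .$$

The transformation is *admissible* for $C$ if $C_T$ is a copula, that is, if $T\circ C$ is $d$-increasing. We then call $C_T$ a *transform* of $C$. Two transformations are *equivalent*, written $S\sim T$, if $C_S=C_T$. Since $(C_T)_S=C_{S\circ T}$, the class of $T$ is $T\circ\mathcal G(C)=\mathcal G(C_T)\circ T$, where

$$\mathcal G(C)=\{A:\ C_A=C\}$$

is the *invariance group* of $C$.

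We call $C$ *irreducible* if $\delta_C(t)<t$ on $(0,1)$, and *strict* if $\delta_C(t)>0$ there. Every copula is an ordinal sum of irreducible copulas over the components of $\{t:\delta_C(t)<t\}$ (Mesiar and Sempi (2010)), and transformations act summand by summand. The irreducible case is therefore the essential one. At the other extreme, $M(\mathbf u)=\min_i u_i$ is invariant under every transformation.

A copula $E$ is *max-semistable* if $E(\mathbf u^b)=E(\mathbf u)^b$ for some positive $b\ne1$. It is an *extreme-value copula* if this holds for all $b>0$.

### 1.2 Some problematic points

Di Bernardino and Rullière (2013) single out three problems raised by transformations.

i) *Uniqueness.* For a strict Archimedean copula with generator $\phi$, they show that $\mathcal G(C)$ consists of the maps $\phi(d^r\phi^{-1})$, $r\in\mathbb R$, which they call self-nested diagonals. Archimax copulas (Capéraà et al. (2000), Charpentier et al. (2014)) also have a one-parameter family of invariances. Their behaviour under transformations is studied by Klement et al. (2005), and their identifiability by Chatelain et al. (2020) and Dietrich and Trutschnig (2026). All these works start from a given generator.

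ii) *Estimation.* For an Archimedean initial copula, they estimate $T$ by iterating the empirical diagonal. Outside a discrete grid, their error bounds require an interpolation function matched to the unknown generator.

iii) *Tails.* The effect of transformations with a prescribed power behaviour is studied, for instance, by Durante et al. (2010). For Archimedean copulas, regular variation of the generator is known to characterize the existence of an extreme-value attractor (Larsson and Nešlehová (2011)).

Behind all three lies the question of admissibility. Morillas (2005) and Ressel (2012) describe the transformations that are admissible for every copula. For one given bivariate copula, Durrleman et al. (2000) give a differential criterion in the smooth case. Ricci (2024) also studies a fixed copula; we know that work through the account of Herrmann et al. (2026).

We treat these questions for irreducible copulas, which may be singular or asymmetric.

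The main result, Theorem 3.1, solves problem i) in every dimension. The transformation is unique unless $C$ is a transform of a max-semistable copula. There is a continuum of equivalent transformations only for transforms of extreme-value copulas. Thus the Archimax form follows from invariance alone.

Theorem 2.1 shows that an irreducible bivariate copula has exactly the same admissible transformations as one Archimedean copula, which we identify. Theorem 3.2 solves problem iii) for the upper tail, when the initial copula has an attractor other than $M$. Theorems 4.1 and 4.2 address problem ii) for every known, strict, irreducible initial copula. They give the rate $n^{-1/2}$ on compact subsets of $(0,1)$, and on $[0,1]$ under a slope condition on the diagonal. To our knowledge, these results are new at this level of generality.

We use two classical ideas: the passage from a Kendall distribution to a generator (Genest and Rivest (1993)), and the rule by which that distribution changes under a smooth transformation (Genest and Rivest (2001)). Two new tools are needed. The first shows that admissibility forces enough regularity for the rule to hold. The second shows that only finitely many linear conditions are needed to join two admissible functions at a suitable level, however rough the copula is.

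### 1.3 Organization of the paper

Section 2 deals with regularity and admissibility. Section 3 attaches a flow to a copula, classifies the invariance groups and treats upper tails. Section 4 is devoted to estimation.

## 2 Properties of admissible transformations

### 2.1 Automatic regularity

Write $C_{ij}$ for the bivariate margins of $C$. The union bound gives

$$t-\delta_C(t)\le\sum_{j=2}^d\big(t-C_{1j}(t,t)\big). \tag{1}$$

**Lemma 2.1** (Regularity). *Let $T$ be admissible for an irreducible copula $C$. Then $T$ is locally bi-Lipschitz on $(0,1)$. Its right derivative $T'$ exists everywhere on $(0,1)$ and is right-continuous, and $\ln T'$ has locally bounded variation.*

**Proof:** Fix $t\in(0,1)$. The transformation is admissible for each margin, so by (1) we may assume that $C$ is bivariate with $C(t,t)<t$. Choose $u_0<t$ with $C(u_0,t)<u_0=C(u_0,1)$. As $C$ is Lipschitz, there is $v\in(t,1)$ with $p=\partial_2C(u_0,v)>0$.

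For $s\in J=(u_0,v)$ and small $h>0$, put

$$u(s)=\min\{u:C(u,v)=s\},\qquad w_h(s)=\frac{C(u(s),v+h)-s}{h}.$$

Since $C$ is 2-increasing and $u(s)>u_0$, the function $w_h$ is nondecreasing with values in $[p/2,1]$. Since $T\circ C$ is 2-increasing,

$$s\mapsto T(s+hw_h(s))-T(s)\quad\text{is nondecreasing on }J. \tag{2}$$

Take $b<b'$ in $J$. For $s\le b\le s'\le b'$, (2) gives

$$T(s+ph/2)-T(s)\le T(s'+h)-T(s').$$

The average of the right side over $s'\in[b,b']$ is at most $h/(b'-b)$. Hence $T$ is locally Lipschitz on $J$.

By Helly's theorem, $w_h$ converges pointwise along a sequence $h\downarrow0$ to a nondecreasing function $w$ with values in $[p/2,1]$. Dividing (2) by $h$ shows that $wT'$ agrees almost everywhere with a nondecreasing function $k$. This function is positive on $J$, because $T$ is strictly increasing. So $T$ is a primitive of $k/w$, which gives all the assertions. □

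### 2.2 Admissibility conditions in dimension two

Let $C$ be an irreducible bivariate copula. Let $V$ be the set, of full measure, of those $v\in(0,1)$ for which $\partial_2C(u,v)$ exists for every rational $u\in[0,1]$. For $v\in V$ and $0<s<v$, put

$$w_v(s)=\inf\{\partial_2C(u,v):\ u\text{ rational},\ C(u,v)>s\}.$$

This function is nondecreasing and right-continuous. Let $J_v$ be the interior of $\{w_v>0\}$. The intervals $J_v$ cover $(0,1)$: in the preceding proof one may take $u_0$ rational and $v\in V$, and then $(u_0,v)\subset J_v$.

**Definition 2.1** (Critical generator). Let $\mu_C$ be the largest positive measure on $(0,1)$ such that $\mu_C\le d\ln w_v$ on $J_v$ for all $v\in V$. It is locally finite. Choose a nondecreasing right-continuous $\omega$ with $d\omega=\mu_C$, and set

$$\Gamma_C(t)=\int_t^1e^{-\omega(s)}\,ds,\qquad 0<t\le1 .$$

The function $\Gamma_C$ is convex and strictly decreasing, so it is the inverse generator of a bivariate Archimedean copula.

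**Theorem 2.1** (All admissible transformations). *Let $C$ be an irreducible bivariate copula. A transformation $T$ is admissible for $C$ if and only if $T\circ\Gamma_C^{-1}$ is convex. Up to a positive factor, $\Gamma_C$ is the only continuous strictly decreasing function on $(0,1]$ that vanishes at $1$ and has this property.*

**Proof:** Convexity of $T\circ\Gamma_C^{-1}$ means that $T$ is locally Lipschitz on $(0,1)$ and that $e^\omega T'$ is nondecreasing.

Suppose that $T$ is admissible, and let $v\in V$. Differentiate $T(C(u,v))$ from the right in $v$. We find that $T'(C(u,v))\,\partial_2C(u,v)$ is nondecreasing over the rational $u$ with $C(u,v)>0$. Letting $u$ decrease to $\max\{u:C(u,v)=s\}$ shows that $T'w_v$ is nondecreasing. The positive part of $-d\ln T'$ is therefore at most $d\ln w_v$ on each $J_v$, hence at most $\mu_C$. So $e^\omega T'$ is nondecreasing.

Conversely, suppose that $T\circ\Gamma_C^{-1}$ is convex. Then $T'w_v$ is nondecreasing on each $J_v$. Fix rationals $u_1<u_2$. The functions $T(C(u_i,\cdot))$ are absolutely continuous. With $s_i=C(u_i,v)$, it suffices to show that for almost every $v$

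$$T'(s_1)\,\partial_2C(u_1,v)\le T'(s_2)\,\partial_2C(u_2,v), \tag{3}$$

where a product is zero if its second factor is zero.

We may assume $\partial_2C(u_1,v)>0$, so that both partial derivatives are positive. Outside a countable set of such $v$, the points $s_1,s_2\in(0,1)$ are continuity points of $T'$. If $s_1=s_2$, (3) is clear. Otherwise,

$$\partial_2C(u_1,v)\le w_v\le\partial_2C(u_2,v)\quad\text{on }(s_1,s_2)\subset J_v,$$

and (3) follows from the monotonicity of $T'w_v$.

Finally, let $\Gamma$ be another function with the stated property. It is a pointwise limit of positive multiples of $1-T$, with $T$ admissible. Indeed, one may take $T=e^{-\varepsilon\Gamma}$ if $\Gamma(0+)=\infty$, and $T=1-\Gamma/\Gamma(0+)$ otherwise. Thus $\Gamma\circ\Gamma_C^{-1}$ is increasing and concave. By symmetry its inverse is concave too, so it is linear. □

**Remark 1** (Smooth copulas). If $C$ is twice continuously differentiable with positive first derivatives on $(0,1)^2$, then $\mu_C$ has density

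$$t\mapsto\inf_{\{C=t\}}\frac{\partial_{12}C}{\partial_1C\,\partial_2C}.$$

For smooth $T$ one recovers the criterion of Durrleman et al. (2000).

## 3 Equivalent transformations

### 3.1 The Kendall flow: definition and properties

For a bivariate copula, let $K_C$ be the distribution function of $C(U_1,U_2)$, where $(U_1,U_2)$ has distribution $C$. In dimension $d$, let $K_C$ be the average of the $K_{C_{ij}}$ over $i<j$. Put $\lambda_C(t)=K_C(t)-t$. This is the lambda function of Genest and Rivest (1993), with the sign reversed.

**Lemma 3.1** (The lambda function). *Let $C$ and $D$ be copulas.*

*(a) If $d=2$, the image under $C$ of the measure $\partial_1C\,\partial_2C\,du\,dv$ is $\lambda_C(t)\,dt$.*

*(b) $\binom d2^{-1}(t-\delta_C(t))\le\lambda_C(t)\le1-t$.*

*(c) $\big|\int_t^1(\lambda_C-\lambda_D)\big|\le2\|C-D\|$ for all $t\in[0,1]$.*

**Proof:** Let $B$ be the Lipschitz distribution function of a finite measure on $(0,1]^2$, and let $g$ be Lipschitz. Then

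$$\int g\,dB=\int_0^1g(1,v)\,\partial_2B(1,v)\,dv-\iint\partial_1g\,\partial_2B\,du\,dv . \tag{4}$$

For smooth $g$ this is integration by parts, and the general case follows by mollifying $g$; compare Li et al. (2002).

Take $B=C$ and $g=\psi\circ C$ with $\psi\in C^1[0,1]$. Then (4) reads $\iint\psi'(C)\,\partial_1C\,\partial_2C=\int\psi'\lambda_C$, which is (a).

For $d=2$ we have $K_C(t)\ge\mathbb P(\min(U_1,U_2)\le t)=2t-\delta_C(t)$. Together with (1), this gives (b).

For (c) we may assume $d=2$. The functions $B=(C-t)_+$ and $\widetilde B=(D-t)_+$ are distribution functions of mass $1-t$, because $x\mapsto(x-t)_+$ is nondecreasing and convex. They agree on the boundary of the square. By (a), (4) and the version of (4) with the variables exchanged,

$$\begin{aligned}
\int_t^1(\lambda_C-\lambda_D)
&=\iint\partial_1(B-\widetilde B)\,\partial_2B+\iint\partial_1\widetilde B\,\partial_2(B-\widetilde B)\\
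&=-\int(B-\widetilde B)\,d(B+\widetilde B).
\end{aligned}$$

Since $\|B-\widetilde B\|\le\|C-D\|$, this proves (c). □

**Definition 3.1** (Kendall flow). For an irreducible copula $C$, set

$$H_C(t)=\int_{1/2}^t\frac{ds}{\lambda_C(s)},\qquad h_C=H_C(0+)\ge-\infty .$$

By Lemma 3.1(b), $H_C$ is a locally bi-Lipschitz bijection from $(0,1)$ onto $(h_C,\infty)$. If $h_C=-\infty$, the *Kendall flow* of $C$ is the group of transformations $\sigma_r=H_C^{-1}(H_C+r)$, $r\in\mathbb R$.

For a strict Archimedean copula, $H_C=-\ln\phi^{-1}$ up to a constant. The map $\sigma_{-r\ln d}$ is then the self-nested diagonal of order $r$.

**Proposition 3.1** (Expression of a transformation). *Let $T$ be admissible for an irreducible copula $C$. Then $C_T$ is irreducible, and there is a constant $r$ such that, on $(0,1)$,*

$$\lambda_{C_T}\circ T=T'\lambda_C,\qquad H_{C_T}\circ T=H_C+r . \tag{5}$$

**Proof:** Irreducibility follows from $\delta_{C_T}=T\circ\delta_C\circ T^{-1}$. Let $B$ be a bivariate margin of $C$. By Lemma 2.1, almost everywhere on $\{B>0\}$,

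$$\partial_1B_T(Tu,Tv)\,T'(u)=T'(B(u,v))\,\partial_1B(u,v),$$

and similarly in the second variable. Let $g$ be continuous with compact support in $(0,1)$. Lemma 3.1(a) and the locally bi-Lipschitz substitution $(u,v)\mapsto(Tu,Tv)$ give

$$\int g\,\lambda_{B_T}=\iint g(T(B))\,T'(B)^2\,\partial_1B\,\partial_2B=\int g(T)\,T'^2\lambda_B .$$

The left side also equals $\int g(T)\,\lambda_{B_T}(T)\,T'$. So $\lambda_{B_T}\circ T=T'\lambda_B$ almost everywhere, and everywhere by right-continuity. Averaging over the margins gives the first identity. The second follows by integration. □

**Corollary 3.1** (Possible invariance groups). *Let $C$ be irreducible. If $h_C>-\infty$, then $\mathcal G(C)$ is trivial. Otherwise $\mathcal G(C)=\{\sigma_r:r\in G\}$, where $G$ is $\{0\}$, $p\mathbb Z$ for some $p>0$, or $\mathbb R$. If $\mathcal G(C)$ is non-trivial, then $C$ is strict.*

**Proof:** By (5), each $A\in\mathcal G(C)$ satisfies $H_C\circ A=H_C+r$. If $h_C$ is finite, this forces $r=0$. Otherwise the possible values of $r$ form a closed subgroup of $\mathbb R$. Finally, $A$ fixes the largest zero of $\delta_C$, while $\sigma_r$ has no fixed point in $(0,1)$ for $r\ne0$. □

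### 3.2 Joining two functions at a level

We want to turn an invariance into a power map by an *admissible* transformation. This requires solving Schröder's equation under the constraint that $C$ imposes. We shall solve it on one period and then join the pieces.

In this subsection $C$ is strict, $\Omega=(0,1)^d$, and $I,J$ denote nonempty subsets of $\{1,\dots,d\}$. We write $\partial_I=\prod_{i\in I}\partial_i$, in the sense of distributions.

A continuous function $g$ on $\Omega$ is *fully increasing* if $\partial_Ig\ge0$ for all $I$. Equivalently, all its mixed differences in distinct variables are nonnegative. This property is local, and it is preserved by increasing homeomorphisms of the coordinates.

Let $\mathcal K$ be the cone of continuous $f:(0,1)\to\mathbb R$ such that $f\circ C$ is fully increasing. Let $\mathcal A\supset\mathcal K$ be the space of continuous $f$ such that every $\partial_I(f\circ C)$ is a Radon measure on $\Omega$.

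**Lemma 3.2** (Chain rule). *There are positive Radon measures $B_{J,i}$ on $\Omega$ such that*

$$\partial_J(Z\circ C)=\sum_{i=1}^{|J|}Z^{(i)}(C)\,B_{J,i}\qquad\text{for all }Z\in C^\infty[0,1].$$

*Moreover, the exponential of a fully increasing function is fully increasing.*

**Proof:** For a mollification $C^\varepsilon$ of $C$, Faà di Bruno's formula gives the identity with nonnegative functions $B^\varepsilon_{J,i}$. Taking $Z=\exp$ shows that $\sum_iB^\varepsilon_{J,i}\le\partial_Je^{C^\varepsilon}$, so their masses are locally bounded. Pass to a vaguely convergent subsequence. The last assertion also follows from mollification and Faà di Bruno's formula. □

For $f\in\mathcal A$ and $t\in(0,1)$, define the family of distributions

$$\mathbf Y_tf=\Big(\partial_I\big[1_{\{C>t\}}\,f\circ C\big]-1_{\{C>t\}}\,\partial_I[f\circ C]\Big)_I .$$

Suppose that $f_-,f_+\in\mathcal K$ agree at $t$ and satisfy $\mathbf Y_tf_-=\mathbf Y_tf_+$. Let $f$ equal $f_-$ on $(0,t]$ and $f_+$ on $(t,1)$. Then

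$$\partial_I(f\circ C)=1_{\{C\le t\}}\,\partial_I(f_-\circ C)+1_{\{C>t\}}\,\partial_I(f_+\circ C)\ge0, \tag{6}$$

so $f\in\mathcal K$. The next lemma shows that, at a suitable level, the matching condition is finite-dimensional.

**Lemma 3.3** (Finitely many matching conditions). *For every countable set $\mathcal F\subset\mathcal A$, there is $t_0\in(0,1)$ such that $\{\mathbf Y_{t_0}f:f\in\mathcal F\}$ spans a space of dimension at most $d$.*

**Proof:** Fix $I$ and $\psi\in C_c^\infty(\Omega)$. Test the $I$-th component of $\mathbf Y_tf$ against $\psi$:

$$Yf(t)=(-1)^{|I|}\int_{\{C>t\}}f(C)\,\partial_I\psi\,d\mathbf u-\int_{\{C>t\}}\psi\,d\partial_I(f\circ C).$$

This is a right-continuous function of $t$, of bounded variation.

*Step 1: $Y$ is an ordinary differential operator.* Let $\zeta\in C_c^\infty(0,1)$ and $Z(s)=\int_0^s\zeta$. By Fubini's theorem,

$$\int\zeta\,Yf\,dt=(-1)^{|I|}\int Z(C)f(C)\,\partial_I\psi\,d\mathbf u-\int\psi Z(C)\,d\partial_I(f\circ C).$$

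The function $\psi Z(C)$ is continuous with compact support, and its derivative $\partial_I$ is a measure by Lemma 3.2. Mollification therefore justifies moving $\partial_I$ onto it in the last integral. Leibniz's rule then gives

$$\int\zeta\,Yf\,dt=-(-1)^{|I|}\sum_{\emptyset\ne J\subset I}\int f(C)\,\partial_{I\setminus J}\psi\;d\partial_J(Z\circ C).$$

Insert Lemma 3.2 and take image measures under $C$. We obtain finite signed measures $a_0,\dots,a_{d-1}$ on $(0,1)$, independent of $f$, such that

$$Yf=\sum_{i=0}^{d-1}(-1)^i(fa_i)^{(i)}\qquad\text{for all }f\in\mathcal A. \tag{7}$$

For smooth $g$, expanding the derivatives gives

$$\sum_i(-1)^i(ga_i)^{(i)}=\sum_ic_i\,g^{(i)} \tag{8}$$

with distributions $c_i$. Polynomials belong to $\mathcal A$. Taking $g=1,t,t^2,\dots$ in turn, we see from (7) that each $c_i$ is a right-continuous function of bounded variation.

*Step 2: regularity on an interval.* Let $k\le d-1$ be the largest index such that $a_k\ne0$ for some pair $(I,\psi)$. If there is none, there is nothing to prove. For every pair we have $c_i=0$ for $i>k$, and $a_k=(-1)^kc_k\,dt$. By mollification, (8) holds on any interval for all continuous $g$ in the Sobolev space $W^{k,\infty}$.

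Fix a pair with $a_k\neq0$. Choose $\eta>0$ and a small open interval $N$, with closure in $(0,1)$, such that

$$|c_k|\ge\eta\ \text{ on }N,\qquad\sum_{i<k}|a_i|(N)<\eta .$$

We claim that every $f\in\mathcal A$ lies in $W^{k,\infty}(N)$. This is clear for $k=0$, so let $k\ge1$.

Let $\mathcal N$ be the space of bounded continuous $g$ on $N$ for which the left side of (8) vanishes. Integrate $k$ times from the left endpoint of $N$. For $g\in\mathcal N$, the function

$$c_k(t)g(t)+\sum_{i<k}(-1)^i\int_{N\cap(0,t]}\frac{(t-s)^{k-i-1}}{(k-i-1)!}\,g(s)\,a_i(ds)$$

agrees almost everywhere with a polynomial of degree less than $k$. If that polynomial is zero, then $\eta\|g\|\le\sum_{i<k}|a_i|(N)\,\|g\|$, so $g=0$. Hence $\dim\mathcal N\le k$.

On the other hand, the equation $\sum_ic_ig^{(i)}=0$ has bounded coefficients, with $|c_k|\ge\eta$. It has $k$ independent solutions in $W^{k,\infty}(N)$, and they belong to $\mathcal N$ by (8). Therefore $\mathcal N\subset W^{k,\infty}(N)$.

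Given $f\in\mathcal A$, solve $\sum_ic_ig^{(i)}=Yf$ with $g\in W^{k,\infty}(N)$. By (7) and (8), $f-g\in\mathcal N$. This proves the claim.

*Step 3: choice of the level.* For every pair $(I,\psi)$ and every $f\in\mathcal A$, we now have $Yf=\sum_{i\le k}c_if^{(i)}$ almost everywhere on $N$. Choose $t_0\in N$ at which this holds for all $f\in\mathcal F$, all $I$, and a countable dense set of $\psi$. On the span of $\mathcal F$, the map $\mathbf Y_{t_0}$ then factors through $f\mapsto(f(t_0),\dots,f^{(k)}(t_0))$. □

### 3.3 Classification of the invariance groups

**Theorem 3.1** (Classification). *Let $C$ be an irreducible copula of dimension $d\ge2$. Exactly one of the following holds.*

*(a) $\mathcal G(C)$ is trivial, and each transform of $C$ arises from a unique transformation.*

*(b) $\mathcal G(C)$ is infinite cyclic, and $C$ is a transform of a max-semistable copula whose invariance group is generated by one power map.*

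*(c) $\mathcal G(C)$ is the whole Kendall flow, and $C$ is a transform of an extreme-value copula.*

*In particular, $\mathcal G(C)$ is non-trivial if and only if $C$ is a transform of a max-semistable copula. It is non-cyclic if and only if $C$ is a transform of an extreme-value copula.*

**Proof:** By Corollary 3.1 we may assume that $C$ is strict and that $A=\sigma_p\in\mathcal G(C)$ for some $p>0$. In the cyclic case we take $A$ to be a generator. We construct $b\in(0,1)$ and an increasing bijection $F:(0,1)\to(-\infty,0)$ such that

$$F\in\mathcal K,\qquad F\circ A=bF. \tag{9}$$

*Step 1: a family of candidates.* Every iterate $A^j$, $j\in\mathbb Z$, belongs to $\mathcal K$, because $A^j(C(\mathbf u))=C(A^j\mathbf u)$. Apply Lemma 3.3 to these iterates and the constant $1$. With the resulting level $t_0$, put

$$t_j=A^j(t_0),\qquad f_j=A^j-t_j,\qquad y_j=\mathbf Y_{t_0}f_j .$$

The $y_j$ span a finite-dimensional space $\mathcal Y$.

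On $[t_{-m},t_m]$ we have $|f_j|\le t_{j+m}-t_{j-m}$, which is summable in $j$. So for each bounded nonnegative sequence $(\alpha_j)$, the series $\sum_j\alpha_jf_j$ converges locally uniformly to an element of $\mathcal K$. In particular the positive measures $\partial_I(f_j\circ C)$ have a locally finite sum. It follows that

$$\mathbf Y_{t_0}\Big(\sum_j\alpha_jf_j\Big)=\sum_j\alpha_jy_j,$$

with absolute convergence against each test function. Since $\mathcal Y$ is finite-dimensional, $\sum_jy_j$ converges absolutely in $\mathcal Y$.

*Step 2: choice of the coefficients.* As $y_j\to0$, the differences $y_{j+1}-y_j$ span $\mathcal Y$. Choose a finite set $\Lambda$ of indices for which they form a basis. For $b<1$ close to $1$, the vectors $y_{j+1}-by_j$, $j\in\Lambda$, still form a basis. The equation

$$(1-b)\sum_{j\in\mathbb Z}y_j+\sum_{j\in\Lambda}\varepsilon_j(y_{j+1}-by_j)=0$$

therefore has a solution with $\varepsilon_j=O(1-b)$. Fix $b$ so that all $|\varepsilon_j|<1$. Put $\alpha_j=1+\varepsilon_j$ for $j\in\Lambda$, and $\alpha_j=1$ otherwise. The functions

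$$f_+=\sum_j\alpha_jf_j,\qquad f_-=b^{-1}\sum_j\alpha_jf_{j+1}=b^{-1}\big(f_+\circ A-f_+(t_1)\big)$$

are strictly increasing, belong to $\mathcal K$ and vanish at $t_0$. By the choice of the $\varepsilon_j$, they satisfy $\mathbf Y_{t_0}f_-=\mathbf Y_{t_0}f_+$.

*Step 3: joining the periods.* Let $\gamma=f_+(t_1)/(1-b)$ and define

$$F(A^jt)=b^j\big(f_+(t)-\gamma\big),\qquad t\in[t_0,t_1],\ j\in\mathbb Z .$$

The definitions agree at the points $t_j$. So $F$ is an increasing bijection onto $(-\infty,0)$, and $F\circ A=bF$.

The function $F+\gamma$ equals $f_-$ on $[t_{-1},t_0]$ and $f_+$ on $[t_0,t_1]$. By (6), $F\circ C$ is fully increasing near each point of $\{t_{-1}<C<t_1\}$. The images of this open set under the iterates of $A$ cover $\Omega$, and $F(C(A\mathbf u))=bF(C(\mathbf u))$. This proves (9).

*Step 4: conclusion.* By Lemma 3.2, $S=e^F$ is an admissible transformation. It satisfies $S\circ A\circ S^{-1}(u)=u^b$. Since $\mathcal G(C_S)=S\,\mathcal G(C)\,S^{-1}$, this gives (b) in the cyclic case.

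If $\mathcal G(C)$ is the whole flow, take $p=1$ and replace $F$ by

$$\overline F=\int_0^1b^{-r}\,F\circ\sigma_r\,dr\ \in\mathcal K .$$

The integrand has period one in $r$, so $\overline F\circ\sigma_s=b^s\overline F$ for all $s$. With $S=e^{\overline F}$, the copula $C_S$ is invariant under every power map. This gives (c). The converse implications follow by conjugating the power maps. □

**Remark 2** (Bivariate Archimax copulas). Let $d=2$ in case (c). The uniqueness in Theorem 2.1 shows that each $\Gamma_C\circ\sigma_r$ is a multiple of $\Gamma_C$. Thus $\Gamma_C(0+)=\infty$, and one may take $S=e^{-\Gamma_C}$. Hence an irreducible bivariate copula has a non-cyclic invariance group exactly when it is an Archimax copula with a strict convex generator.

**Example 1** (All three cases occur in every dimension). Let $g$ be an increasing homeomorphism of $[0,\infty)$, and put $k(x)=x+g(x)$. Let $C^g$ be the survival copula of the survival function

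$$\exp\Big(-\sum_ix_i-g(\max_ix_i)\Big).$$

It is strict and irreducible. Its transform by $u\mapsto u^a$ is $C^{g_a}$, where $g_a(x)=ag(x/a)$.

Let $A\in\mathcal G(C^g)$ and $\psi(y)=-\ln A(e^{-y})$. Invariance of a bivariate margin gives

$$\psi(y+s)-\psi(y)=k^{-1}\big(\psi(k(s))\big)\qquad\text{for }y>k(s).$$

So $\psi$ is linear, and $\mathcal G(C^g)=\{u\mapsto u^a:\ g_a=g\}$. Cases (c), (b) and (a) are obtained by taking $g(x)/x$ equal, respectively, to

$$1,\qquad 1+\tfrac14\sin\ln x,\qquad 1+\tfrac14\sin\ln x+\tfrac14\sin(\sqrt2\ln x).$$

### 3.4 Upper tails

A copula $C$ has the *attractor* $E(\mathbf u)=\exp(-\ell(-\ln\mathbf u))$ if

$$s^{-1}\big(1-C(\mathbf 1-s\mathbf x)\big)\to\ell(\mathbf x)\quad\text{as }s\downarrow0,\qquad\mathbf x\in[0,\infty)^d .$$

Equivalently, $C(\mathbf u^{1/m})^m\to E(\mathbf u)$ uniformly as $m\to\infty$. Let $\tau(E)$ be the average pairwise Kendall's tau of $E$. It is less than $1$ unless $E=M$.

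**Theorem 3.2** (Regular variation is necessary and sufficient). *Let $C$ be irreducible with attractor $E\ne M$, and let $T$ be admissible. Then $C_T$ has an attractor $\widetilde E$ if and only if $R(s)=1-T(1-s)$ is regularly varying at $0$ with some index $\theta\in[0,\infty)$. In that case*

$$\theta=\frac{1-\tau(\widetilde E)}{1-\tau(E)},\qquad\widetilde\ell(\mathbf x)=\ell(\mathbf x^{1/\theta})^\theta,$$

*where the last expression means $\max_ix_i$ if $\theta=0$.*

**Proof:** Sufficiency is the usual computation, and it does not use admissibility. We have

$$1-C_T(\mathbf 1-s\mathbf x)=R\Big(1-C\big(\mathbf 1-R^{-1}(s\mathbf x)\big)\Big).$$

Let $\mathbf x\ne0$. If $\theta>0$, the argument of $R$ is equivalent to $R^{-1}(s)\,\ell(\mathbf x^{1/\theta})$. If $\theta=0$, it lies between $y$ and $dy$, where $y=R^{-1}(s\max_ix_i)$. Both cases give the stated limit.

For necessity, recall that $\lambda_E(t)=-(1-\tau(E))\,t\ln t$ (Ghoudi et al. (1998)). Let $C^{(m)}$ be the transform of $C$ by $u\mapsto u^m$. Lemma 3.1(c) and the monotonicity of Kendall distributions show that $\lambda_{C^{(m)}}\to\lambda_E$ locally uniformly on $(0,1)$. By (5),

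$$\lambda_{C^{(m)}}(t^m)=mt^{m-1}\lambda_C(t).$$

Taking $t=1-s$ and $m=\lfloor1/s\rfloor$ yields

$$\lambda_C(1-s)/s\to1-\tau(E). \tag{10}$$

The same holds for $C_T$ and $\widetilde E$. By (5) again,

$$\frac{s\,T'(1-s)}{R(s)}=\frac{\lambda_{C_T}(1-R(s))/R(s)}{\lambda_C(1-s)/s}\longrightarrow\frac{1-\tau(\widetilde E)}{1-\tau(E)} .$$

Since $R$ is locally Lipschitz on $(0,1)$, it is regularly varying with this index. □

**Corollary 3.2** (One invariance is enough). *Let $C$ be irreducible with attractor $E\ne M$. Then either $\mathcal G(C)$ is trivial or $C$ is a transform of $E$. In particular, if $E$ is the independence copula, transformations of $C$ are unique unless $C$ is a strict Archimedean copula.*

**Proof:** Suppose that $\mathcal G(C)$ is non-trivial, and put $S=\exp(-e^{-(1-\tau(E))H_C})$. By (10), $1-S(1-\cdot)$ is regularly varying with index $1$. So $C_S$ has the same tail limit $\ell$ as $C$. By Corollary 3.1, $C_S$ is invariant under $u\mapsto u^a$ for some $a<1$. Hence

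$$C_S(e^{-\mathbf x})=C_S(e^{-a^j\mathbf x})^{a^{-j}}\to e^{-\ell(\mathbf x)}\qquad\text{as }j\to\infty,$$

and $C_S=E$. □

## 4 Non-parametric estimation

### 4.1 Stability of the transformation

**Lemma 4.1** (Stability of $H_C$). *Let $C$ be irreducible and $N\subset(0,1)$ compact. There are $L,\varepsilon_0>0$ such that $\sup_N|H_D-H_C|\le L\|D-C\|$ for every irreducible copula $D$ with $\|D-C\|\le\varepsilon_0$.*

**Proof:** Enlarge $N$ to an interval containing $1/2$. For small $\varepsilon_0$, Lemma 3.1(b) bounds $\lambda_C$ and $\lambda_D$ away from zero on $N$. Each has total variation at most $2$. So $1/(\lambda_C\lambda_D)$ and its variation are bounded on $N$, uniformly in $D$. Integrate by parts in

$$H_D(t)-H_C(t)=\int_{1/2}^t\frac{\lambda_C-\lambda_D}{\lambda_C\lambda_D}$$

and apply Lemma 3.1(c). □

Fix an initial copula $C_0$. With equivalence taken relative to $C_0$, put

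$$\rho_N(S,T)=\inf_{T^*\sim T}\ \sup_N|S-T^*| .$$

**Theorem 4.1** (Lipschitz stability). *Let $C_0$ be strict and irreducible, let $T$ be admissible, and put $C=(C_0)_T$. Let $N\subset(0,1)$ be compact and $\kappa\in(0,1/2)$. There is $L<\infty$, depending on these data, such that every admissible $S$ with $\kappa\le S(1/2)\le1-\kappa$ satisfies*

$$\rho_N(S,T)\le L\,\|(C_0)_S-C\| .$$

*One may take $N=[0,1]$ if, for some $a,q\in(0,1)$,*

$$\delta_C'\le q\ \text{ a.e. on }[0,a],\qquad\delta_C'\ge1/q\ \text{ a.e. on }[1-a,1]. \tag{11}$$

**Proof:** Suppose not. Then there are such transformations $S_n$ with $\rho_N(S_n,T)>n\varepsilon_n$, where $D_n=(C_0)_{S_n}$ and $\varepsilon_n=\|D_n-C\|$. Necessarily $0<\varepsilon_n\to0$. Write $H,h,\delta$ for $H_C,h_C,\delta_C$, and put $U_n=S_n\circ T^{-1}$. By (5),

$$D_n(U_n\mathbf u)=U_n(C(\mathbf u)),\qquad H_{D_n}\circ U_n=H+r_n . \tag{12}$$

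Evaluate the second identity at $T(1/2)$. Lemma 4.1 shows that $(r_n)$ is bounded, so we may assume $r_n\to r$.

*Step 1: reduction to $r=0$.* Extend $H^{-1}$ by zero on $(-\infty,h]$. Then $U_n\to U=H^{-1}(H+r)$ locally uniformly on $(0,1)$. Since $C$ is strict, $C(U\mathbf u)=U(C(\mathbf u))$ on $(0,1)^d$.

Suppose that $h$ is finite. If $r>0$, then $U(0+)\in(0,1)$ is a fixed point of $\delta$, which is impossible. If $r<0$, then $U$ vanishes exactly on some interval $(0,z]$. For $t$ slightly larger than $z$ we get $0<\delta(Ut)=U(\delta t)=0$, which is also impossible. So $r=0$.

Thus $U\in\mathcal G(C)$, whether or not $h$ is finite. Replacing $T$ by $U\circ T$, we may assume $r_n\to0$. Lemma 4.1 then gives, uniformly on compact sets,

$$H\circ U_n=H+r_n+O(\varepsilon_n). \tag{13}$$

*Step 2: control of $r_n$.* If $\mathcal G(C)$ is the whole flow, replace $T$ by $T_n=\sigma_{r_n}\circ T$ in the definition of $U_n$. This makes $r_n=0$.

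Otherwise put $T_n=T$. We claim that $r_n=O(\varepsilon_n)$. The function $m(\mathbf x)=H(C(H^{-1}\mathbf x))$ is locally Lipschitz from $(h,\infty)^d$ to $(h,\infty)$. By (12) and (13), uniformly on compact sets,

$$m(\mathbf x+|r_n|\mathbf 1)=m(\mathbf x)+|r_n|+O(\varepsilon_n).$$

Suppose that $\varepsilon_n=o(|r_n|)$ along a subsequence. Adding $\lfloor s/|r_n|\rfloor$ consecutive increments and passing to the limit gives $m(\mathbf x+s\mathbf 1)=m(\mathbf x)+s$ for every $s>0$. Then $m(y\mathbf 1)-y$ is a negative constant, which forces $h=-\infty$. So $\mathcal G(C)$ is the whole flow, contrary to our assumption. This proves the claim.

In both cases $U_n-\mathrm{id}=O(\varepsilon_n)$ on compact sets, and $T_n\to T$. Hence $\sup_N|S_n-T_n|=O(\varepsilon_n)$, a contradiction when $N\subset(0,1)$.

*Step 3: the whole interval.* We transport the estimate along the diagonal, in the spirit of Di Bernardino and Rullière (2013). By monotonicity, $e_n=\|U_n-\mathrm{id}\|\to0$. By (12), $\|U_n\circ\delta-\delta\circ U_n\|\le\varepsilon_n$. Under (11), for large $n$,

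$$\begin{aligned}
|U_n(\delta t)-\delta t|&\le qe_n+\varepsilon_n&&\text{if }t\le a/2,\\
|U_nt-t|&\le q(e_n+\varepsilon_n)&&\text{if }t\ge1-a/2 .
\end{aligned}$$

Step 2 covers the remaining interval $[\delta(a/2),1-a/2]$. Thus $e_n\le qe_n+O(\varepsilon_n)$. So $\|S_n-T_n\|=e_n=O(\varepsilon_n)$, again a contradiction. □

**Remark 3** (On the assumptions). The bound on $S(1/2)$ cannot be dropped. For the last function in Example 1, there are $a_n\to\infty$ with $g_{a_n}\to g$ locally uniformly. The transforms by $u\mapsto u^{a_n}$ then converge to $C^g$, although $\mathcal G(C^g)$ is trivial.

Strictness cannot be dropped either. The copula $W(u,v)=(u+v-1)_+$ has a trivial group, since $h_W$ is finite. Yet its transforms by $t\mapsto\max(\eta t,(3t-1)/2)$ converge to $W$ as $\eta\downarrow0$.

### 4.2 Estimators and confidence sets

Consider $n$ independent observations with continuous unknown margins and copula $C=(C_0)_T$. Let $C_n$ be their empirical copula. The inequality of Kiefer (1961), applied to the joint and marginal empirical distribution functions, gives a constant $c_d$ such that

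$$\mathbb P\big(\sqrt n\,\|C_n-C\|>x\big)\le c_d\,e^{-x^2/c_d}\qquad\text{for all }n\ge1,\ x>0. \tag{14}$$

**Definition 4.1** (Estimator of the transformation). For $S$ admissible for $C_0$, put

$$Q_n(S)=\sqrt n\,\|(C_0)_S-C_n\|+|\operatorname{logit}S(1/2)| .$$

Let $\widehat T_n$ be admissible with $Q_n(\widehat T_n)\le\inf Q_n+1$. It can be chosen measurably from a countable dense set of admissible transformations.

The estimator depends only on ranks, and $(C_0)_{\widehat T_n}$ is always a copula.

**Theorem 4.2** (Parametric rate). *Let $C_0$ be a known strict irreducible copula, and let $T$ be admissible. For every compact $N\subset(0,1)$,*

$$\rho_N(\widehat T_n,T)=O_{\mathbb P}(n^{-1/2}).$$

*Under (11), the same holds with $N=[0,1]$.*

**Proof:** By (14), $Q_n(\widehat T_n)\le Q_n(T)+1=O_{\mathbb P}(1)$. Hence $\|(C_0)_{\widehat T_n}-C\|=O_{\mathbb P}(n^{-1/2})$. Also, $\widehat T_n(1/2)\in[\kappa,1-\kappa]$ with probability as close to one as we wish, uniformly in $n$, once $\kappa$ is small. Apply Theorem 4.1. □

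**Remark 4** (Confidence sets). Consider the admissible $S$ with $\sqrt n\,\|(C_0)_S-C_n\|\le x$. For every $n$, this set contains the class of $T$ with probability at least $1-c_de^{-x^2/c_d}$. On that event, Theorem 4.1 shows that its members with $S(1/2)\in[\kappa,1-\kappa]$ satisfy $\rho_N(S,T)\le2Lx/\sqrt n$.

**Remark 5** (An estimator without optimization). Suppose that one value $T(x_0)=y_0$ in $(0,1)$ is known. In case (c) of Theorem 3.1 this is only a normalization. Let $D_n$ be the mixture of the empirical checkerboard copula and the independence copula, with weights $1-1/n$ and $1/n$. It is irreducible and within $O(1/n)$ of $C_n$. By (5) and Lemma 4.1,

$$H_{D_n}^{-1}\big(H_{C_0}(\cdot)-H_{C_0}(x_0)+H_{D_n}(y_0)\big)$$

estimates $T$ at rate $n^{-1/2}$ on compact subsets of $(0,1)$. Here $H_{D_n}^{-1}$ is set to zero below the range of $H_{D_n}$.

## Conclusions

Among irreducible copulas, max-semistability is the only source of non-uniqueness of transformations, and max-stability is the only source of a continuum of them. The Kendall flow takes over the role that self-nested diagonals play for Archimedean copulas. It determines an admissible transformation up to one real constant, and this leads to the results on tails and estimation.

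Several questions are not settled here. The exact admissibility criterion is proved only for $d=2$, and lower tails are not treated. The constant in Theorem 4.1 is not explicit and depends on the copula. We have not derived a limit distribution for the estimators, nor studied the computation of $\widehat T_n$.

## References

Capéraà, P., Fougères, A.-L., and Genest, C. (2000). Bivariate distributions with given extreme value attractor. *Journal of Multivariate Analysis*, 72:30–49.

Charpentier, A., Fougères, A.-L., Genest, C., and Nešlehová, J. G. (2014). Multivariate Archimax copulas. *Journal of Multivariate Analysis*, 126:118–136.

Chatelain, S., Fougères, A.-L., and Nešlehová, J. G. (2020). Inference for Archimax copulas. *The Annals of Statistics*, 48:1025–1051.

Di Bernardino, E. and Rullière, D. (2013). On certain transformations of Archimedean copulas: Application to the non-parametric estimation of their generators. *Dependence Modeling*, 1:1–36.

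Dietrich, N. and Trutschnig, W. (2026). Identifiability, convergence and nonparametric estimation of bivariate Archimax copulas. arXiv:2607.19087.

Durante, F., Foschi, R., and Sarkoci, P. (2010). Distorted copulas: Constructions and tail dependence. *Communications in Statistics - Theory and Methods*, 39:2288–2301.

Durrleman, V., Nikeghbali, A., and Roncalli, T. (2000). A simple transformation of copulas. Technical report, Crédit Lyonnais.

Genest, C. and Rivest, L.-P. (1993). Statistical inference procedures for bivariate Archimedean copulas. *Journal of the American Statistical Association*, 88:1034–1043.

Genest, C. and Rivest, L.-P. (2001). On the multivariate probability integral transformation. *Statistics & Probability Letters*, 53:391–399.

Ghoudi, K., Khoudraji, A., and Rivest, L.-P. (1998). Propriétés statistiques des copules de valeurs extrêmes bidimensionnelles. *Canadian Journal of Statistics*, 26:187–197.

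Herrmann, K., Hofert, M., Mailhot, M., and Sadr, N. (2026). Morillas-type transformations of copulas and stable tail dependence functions. arXiv:2607.19079.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, 11:649–660.

Klement, E. P., Mesiar, R., and Pap, E. (2005). Archimax copulas and invariance under transformations. *Comptes Rendus Mathématique*, 340:755–758.

Larsson, M. and Nešlehová, J. (2011). Extremal behavior of Archimedean copulas. *Advances in Applied Probability*, 43:195–216.

Li, X., Mikusiński, P., and Taylor, M. D. (2002). Some integration-by-parts formulas involving 2-copulas. In *Distributions with Given Marginals and Statistical Modelling*. Kluwer.

Mesiar, R. and Sempi, C. (2010). Ordinal sums and idempotents of copulas. *Aequationes Mathematicae*, 79:39–52.

Morillas, P. M. (2005). A method to obtain new copulas from a given one. *Metrika*, 61:169–184.

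Ressel, P. (2012). Functions operating on multivariate distribution and survival functions, with applications to classical mean-values and to copulas. *Journal of Multivariate Analysis*, 105:55–67.

Ricci, R. G. (2024). Distorted copulas. *Fuzzy Sets and Systems*.
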